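# Resolution-Free Rates for Quantile Temporal-Difference Learning with a Common Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile temporal-difference learning (QTD) represents each return distribution by $m$ quantiles and updates all of them with one step size. Its best known last-iterate bound in the infinity norm is $\sqrt{m/T}$, and no nonincreasing step-size sequence attains the minimax rates at all times. We show that knowing the horizon $T$ removes this obstruction. We prove a sharper high-probability bound for general nonincreasing step sizes and apply it to the parameter-free schedule $\alpha_t=T^{-t/T}$. When reward densities are bounded below, the infinity-norm error is $\widetilde O(T^{-1/2}+m/T)$. When they vanish polynomially at the endpoints, the same rate holds in every Wasserstein distance of finite order, and in the infinity norm up to a factor $m^\varepsilon$. For orders above two, this also improves the known bounds for rank-dependent QTD and for the model-based estimator. Finally, we give an instance-dependent bound whose leading term, for Markov reward processes, matches the local asymptotic minimax risk up to logarithms and a constant independent of $m$. The main tool is a smoothing inequality for the linearized dynamics that does not involve their condition number.

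**Keywords:** distributional reinforcement learning; quantile temporal-difference learning; last-iterate convergence; geometric step sizes.

## 1 Introduction

Distributional reinforcement learning estimates the law of the discounted return [6]. QTD does so by storing $m$ quantiles per state and moving each one after every sampled transition [7, 8]. A larger $m$ gives a finer representation, so it matters whether it also makes learning slower.

Cheng, Li, Peng and Zhang [1] proved a global last-iterate bound for synchronous QTD. With tuned harmonic steps, their infinity-norm error is $\widetilde O(\sqrt{m/T})$ after a burn-in of $\widetilde O(m^{13/3})$ iterations. If the reward densities jump at the endpoints, the burn-in also depends on a boundary margin $\Delta_m$.

Two later papers examined the factor $\sqrt m$. Cheng and Zhang [3] showed that a model-based estimator avoids it when the densities are bounded below. For vanishing densities, their bound in $W_p$ has the factor $m^{(1/2-1/p)_+}$. The authors of [1] then obtained these rates for a modified algorithm, RD-QTD, which gives each quantile level its own step size [2]. They also proved that the original algorithm cannot do the same: every nonincreasing sequence of common step sizes misses these rates at some time beyond any polynomial burn-in [2, Theorem 3.2]. In that theorem the sequence is chosen before the evaluation time. *What can the original algorithm achieve when the number of iterations is known?*

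We show that it attains all of these rates, and often better ones, with $\alpha_t=T^{-t/T}$. The table lists the $W_p$ error to the quantile fixed point after burn-in, ignoring logarithms. Our column holds for $T\ge m^2$.

| Reward densities | QTD [1] | RD-QTD [2], model-based [3] | QTD, this paper |
|---|---|---|---|
| Bounded below, all $p$ | $\sqrt{m/T}$ | $T^{-1/2}$ | $T^{-1/2}$ |
| Polynomially vanishing, $2<p<\infty$ | $\sqrt{m/T}$ | $m^{1/2-1/p}T^{-1/2}$ | $T^{-1/2}$ |
| Polynomially vanishing, $p=\infty$ | $\sqrt{m/T}$ | $\sqrt{m/T}$ | $m^{\varepsilon}T^{-1/2}$ |
| Any monotone vanishing, all $p$ | $\sqrt{m/T}$ | $m^{(1/2-1/p)_+}T^{-1/2}$ | $m^{(1/2-1/p)_+}T^{-1/2}$ |

The difficulty is that extreme quantiles relax almost $m$ times more slowly than central ones. They effectively stop moving while the central quantiles, on which they depend, still fluctuate at scale about $\sqrt{m/T}$. A contraction argument passes this error to every coordinate. We must instead show that it averages out, for a recursion whose linearization is nonsymmetric and whose mean field has kinks.

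We make three contributions.

(i) We sharpen the general step-size theorem of [1]. The leading term is governed by the ratio of each step to the sum of the later steps, and no boundary margin appears.

(ii) We deduce the rates in the table and an instance-dependent bound for every resolution and Wasserstein order.

(iii) We prove an entrywise smoothing inequality for the linearized dynamics and resolvent bounds that are uniform in $m$.

**Related work.** Almost-sure convergence of QTD is proved in [8], and limit theorems for quantile estimators appear in [4, 5]. Further finite-sample work is surveyed in [2, Section 1.2]. Besides the bounds in the table, [3] gives $m$-free bounds with slower than parametric rates.

The idea that geometric decay removes the condition number from a last-iterate bound is due to Ge, Kakade, Kidambi and Netrapalli [9], who treat least squares and also give an anytime lower bound. The smooth form of the schedule is studied in [10] and, for linear TD learning, in [11].

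We borrow the two-stage plan and the nonnegative linearization from [1]. Our first stage follows one coordinate at a time, as in [2], using an exponential drift argument in the style of Hajek [12]. The cancellation between noise and drift for densities bounded below is also exploited in [2]. Comparison with an auxiliary noise process is familiar from Q-learning [13].

**Paper organization.** Section 2 gives the setting and Section 3 the results. Section 4 derives the main theorem from six lemmas. Appendix A proves these lemmas and the remaining results, using the density estimates of Appendix B.

## 2 Problem Setup

### 2.1 Distributional policy evaluation

Fix an MDP with finite state space $\mathcal S$, finitely many actions, transition kernel $P$, discount $\gamma\in(0,1)$ and policy $\pi$. Put $H=(1-\gamma)^{-1}$. Given $(s,a)$, the reward lies in $[0,1]$, has CDF $F_{s,a}$ and is independent of the next state. A *successor* of $s$ is a state reached from $s$ in one step with positive probability under $\pi$. The return from $s$ has CDF $F^\pi_s$ and density $f^\pi_s$.

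Let $\tau_i=(2i-1)/(2m)$ and $v_i=\tau_i(1-\tau_i)\ge1/(4m)$. The quantile-projected Bellman operator has a unique fixed point $\eta_m(s)=m^{-1}\sum_i\delta_{\theta_m(s,i)}$, with ordered atoms in $[0,H]$ [6]. For a coordinate $q=(s,i)$, write $x_q=\theta_m(s,i)$.

The symbol $\mathbb E_s$ averages over $a\sim\pi(\cdot\mid s)$, $s'\sim P(\cdot\mid s,a)$ and a uniform $j\in[m]$. Under it we set $q'=(s',j)$ and $X=x_q-\gamma x_{q'}$. The Bellman-target CDF is
$$F^m_s(x)=\mathbb E_sF_{s,a}(x-\gamma x_{q'}),$$
and $x_q$ is the smallest solution of $F_s^m(x)=\tau_i$.

We measure errors by
$$\|z\|_{m,p}=\max_s\Big(\frac1m\sum_i|z(s,i)|^p\Big)^{1/p},\qquad \|z\|_{m,\infty}=\|z\|_\infty .$$
Pairing atoms by index shows that $\|\theta-\theta_m\|_{m,p}$ bounds the $W_p$ error at every state. Inequalities, absolute values and powers of vectors are entrywise. Matrix inequalities are also entrywise.

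### 2.2 Synchronous QTD

Each iteration draws a fresh transition $(a,R,s')$ under $\pi$ from every state $s$ and sets
$$\theta^{(t+1)}_q=\theta_q^{(t)}+\alpha_t\big\{\tau_i-Y_q^{(t+1)}(\theta^{(t)})\big\},\qquad Y_q^{(t+1)}(\theta)=\frac1m\sum_{j=1}^m\mathbf 1\{R+\gamma\theta(s',j)<\theta_q\}.$$
This is the algorithm of [1]. The steps are deterministic, positive and nonincreasing, with $\alpha_0\le1$. The initialization is any point of $[0,H]^{\mathcal S\times[m]}$.

### 2.3 Regularity assumptions

The first assumption is that of [1].

**Assumption 1.** Each reward law has a density $p_{s,a}$, set to zero outside $(0,1)$. On $(0,1)$ it is $L$-Lipschitz and satisfies $0<p_{s,a}\le C_0$, where $C_0\ge1$. One of the following holds for all $(s,a)$.

(i) $p_{s,a}\ge c_0>0$ on $(0,1)$. In this case put $\kappa=1/2$.

(ii) $p_{s,a}$ is $L$-Lipschitz on $\mathbb R$, nondecreasing on $(0,\kappa)$ and nonincreasing on $(1-\kappa,1)$, for some $\kappa\in(0,1/2]$.

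In case (ii), the densities *vanish polynomially* if $p_{s,a}(x)\ge c_0\{x(1-x)\}^\nu$ on $(0,1)$ for some $c_0,\nu>0$. Beta densities with both parameters at least two are examples.

Define
$$f_s^m(x)=\mathbb E_s\,p_{s,a}(x-\gamma x_{q'}),\qquad d_q=f^m_s(x_q)\le C_0 .$$

**Assumption 2.** At the resolution $m$ under study, $d_q>0$ for all $q$.

This is automatic for large $m$ (Lemma B.1). It also follows from the no-boundary assumption of [1–3], which says that $X\notin\{0,1\}$. Under that assumption, $d_q=0$ would make $F_s^m$ constant near $x_q$, contradicting the minimality of $x_q$.

## 3 Main Results

Fix $\varepsilon\in(0,1/2]$ and set
$$\beta=\begin{cases}0&\text{in case (i)},\\ \varepsilon&\text{in case (ii) with polynomial vanishing},\\ 1/2&\text{in case (ii) otherwise.}\end{cases}$$
Constants $C,c,C_1,\dots$ depend only on the MDP, the policy, the constants in Section 2.3 and $\varepsilon$. They never depend on $m,T,p,\delta$, the steps or the initialization. For $\delta\in(0,1)$, write
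$$\ell=\log\frac{8|\mathcal S|mT}{\delta},\qquad A_{j,k}=\sum_{t=j}^{k-1}\alpha_t .$$

**Theorem 3.1 (General nonincreasing step sizes).** Let Assumptions 1 and 2 hold. There are constants $C_1,C$ with the following property. Suppose that integers $0\le u<n<T$ satisfy
$$\min\{A_{u,n},A_{n,T}\}\ge C_1m\log T,\qquad C_0\alpha_u\ell\le m^{-\varepsilon}.\tag{1}$$
Define
$$\Lambda=\max_{n\le t<T}\frac{\alpha_t}{C_0^{-1}+A_{t+1,T}},\qquad \mathcal B=\sqrt{\Lambda\ell}+\sqrt{\frac{\alpha_u\ell\log(2m)}{m}}+\alpha_u\ell .$$
Then, with probability at least $1-\delta$, for all $p\in[1,\infty]$,
$$\|\theta^{(T)}-\theta_m\|_{m,p}\le C\min\Big\{\sqrt{\alpha_u\ell},\ \ m^{(\beta-1/p)_+}\mathcal B\Big\}.\tag{2}$$

For $u=\lfloor T/4\rfloor$ and $n=\lfloor T/2\rfloor$, the first entry has the order of [1, Theorem 3.1]. It cannot fall below $\sqrt{m/T}$, because (1) forces $\alpha_u\ge m/T$. The second entry is the improvement. The ratio $\Lambda$ is at least of order $m/T$ for the tuned harmonic schedule, but only of order $(\log T)/T$ for a geometric one.

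**Corollary 3.2 (Geometric step size).** Let Assumptions 1 and 2 hold and take $\alpha_t=T^{-t/T}$. If $T\ge Cm^{1+\varepsilon}\ell^3$, then with probability at least $1-\delta$, for all $p\in[1,\infty]$,
$$\|\theta^{(T)}-\theta_m\|_{m,p}\le Cm^{(\beta-1/p)_+}\Big(\frac{\ell^2}{\sqrt T}+\frac{m\ell^3}{T}\Big).$$

For fixed $\delta$ and large $T$, every $m\le\sqrt T$ meets the burn-in condition, and the bracket is at most $2\ell^3/\sqrt T$. This gives the table, with $\varepsilon=1/p$ in its second row. There is no conflict with [2, Theorem 3.2], since the schedule depends on $T$.

The same schedule adapts to the individual instance. Let $D=\operatorname{diag}(d)$ and define
$$(Kz)_q=d_q^{-1}\,\mathbb E_s[p_{s,a}(X)z_{q'}],\qquad G=D(I-\gamma K),\qquad M=(I-\gamma K)^{-1}.$$
Both $K$ and $(1-\gamma)M$ are stochastic matrices. Let $\xi^\star_q=Y_q^{(1)}(\theta_m)-\tau_i$, and let $Z$ be centered Gaussian with covariance $G^{-1}\operatorname{Cov}(\xi^\star)G^{-\top}$. Put $\sigma_q^2=\operatorname{Var}Z_q$ and $c_\star=\min_qd_q/v_i$. As in [1], $\Delta_m$ is the least distance from a possible value of $X$ to $\{0,1\}$.

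**Theorem 3.3 (Instance-dependent bound).** Assume the hypotheses of Corollary 3.2. In case (i), assume also that $T\Delta_m^2\ge Cm\ell^3$. With probability at least $1-\delta$, for all $p\in[1,\infty]$,
$$\|\theta^{(T)}-\theta_m\|_{m,p}\le C\,\mathbb E\|Z\|_{m,p}\sqrt{\frac{\ell\log T}{T}}+C\ell^3\Big\{\frac{m^2}{T}+\Big(\frac mT\Big)^{3/4}\Big\}.\tag{3}$$
For $p=\infty$, the first term may be replaced by
$$3\min\Big\{H^{3/2}\|\sigma\|_\infty,\ \frac{H\sqrt m}{c_\star}\Big\}\sqrt{\frac{\ell(\log T+C_0)}{T}}.\tag{4}$$

With one action, our sampling model is that of [3], where $\mathbb E\|Z\|_{m,p}$ is identified as the exact local asymptotic minimax constant. Thus (3) follows the optimal dependence on $m$ on each such instance, whereas [2] matches its worst-case exponent.

The constant $c_\star$ is at least the constant $c_{\mathcal M}$ of [1]. Hence (4) exceeds the leading term of the tuned harmonic bound in [1] by at most a universal multiple of $\sqrt{\log T+C_0}$, whatever the values of $\gamma$ and $c_{\mathcal M}$.

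## 4 Proof Sketch

Throughout this section the hypotheses of Theorem 3.1 hold, with $C_1\ge2$ sufficiently large. Write $e^{(t)}=\theta^{(t)}-\theta_m$. The mean field and its linearization are
$$h_q(e)=\mathbb E_sF_{s,a}(X+e_q-\gamma e_{q'})-\tau_i,\qquad (Ge)_q=\mathbb E_s[p_{s,a}(X)(e_q-\gamma e_{q'})].$$
Let $N(e)=h(e)-Ge$. We do not assume that $h$ is differentiable. The recursion is
$$e^{(t+1)}=e^{(t)}-\alpha_th(e^{(t)})-\alpha_t\xi^{(t+1)},$$
where the $\xi^{(t+1)}$ are martingale differences with $\|\xi^{(t+1)}\|_\infty\le1$.

### 4.1 Stage I: all late iterates are close to the target

**Lemma 4.1 (Localization).** There is a constant $C_2$ such that $\rho=C_2\sqrt{\alpha_u\ell}$ satisfies $\rho\ge T^{-1/2}$, and the event
$$\mathcal E=\{\|e^{(t)}\|_\infty\le\rho\ \text{ for all } n\le t\le T\}$$
has probability at least $1-\delta/4$.

For the geometric schedule, $\rho$ is about $\sqrt{m/T}$. Stage II shows that $\rho$ enters the final error only through
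$$\zeta=\rho^2+\rho\sqrt{\log(2m)/m}\le C\mathcal B .$$

### 4.2 Stage II: the decreasing steps average the noise

**Linear structure.** Let $\Phi_{j,k}=\prod_{t=j}^{k-1}(I-\alpha_tG)$ for $n\le j\le k$. The factors commute, and they are nonnegative because $\alpha_tC_0\le1$. Since $G\mathbf 1=(1-\gamma)d$ and $d_q\ge c/m$ (Lemma B.1),
$$\Phi_{j,k}\mathbf 1\le e^{-\mu A_{j,k}}\mathbf 1,\qquad \mu=(1-\gamma)\min_qd_q\ge c/m .\tag{5}$$
This estimate deteriorates with $m$. The next two do not.

**Lemma 4.2 (Smoothing).** For $n\le t<T$, the matrices $U_t=\alpha_t\Phi_{t+1,T}D$ satisfy
$$0\le U_t\le\Lambda M^2,\qquad \sum_{t=n}^{T-1}U_t\le M .$$

**Lemma 4.3 (Uniform resolvent bounds).** For $\lambda\in[0,1]$, $p\in[1,\infty]$ and every $z$,
$$\|d^{-\lambda}\|_{m,p}\le Cm^{(\lambda-1/p)_+},\qquad Md^{-\lambda}\le Cd^{-\lambda},\qquad \|Mz\|_{m,p}\le C\|z\|_{m,p}.$$

The matrix $U_t$ is the weight with which the normalized noise $D^{-1}\xi^{(t+1)}$ enters the last iterate. These weights have bounded sum, and each is of order at most $\Lambda$. The last iterate therefore behaves like an average of $1/\Lambda$ samples in every coordinate, fast or slow.

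To use this, define the noise process
$$w^{(k)}=-\sum_{t=n}^{k-1}\alpha_t\Phi_{t+1,k}\,\xi^{(t+1)}\mathbf 1\{\|e^{(t)}\|_\infty\le\rho\}.$$

**Lemma 4.4 (Transfer).** Let $y,y'\ge0$ be deterministic vectors.

(a) Suppose that $Y_q(\theta_m+e)$ has standard deviation at most $d_qy_q$ for all $q$ and $\|e\|_\infty\le\rho$. Then, with probability at least $1-\delta/4$,
$$|w^{(T)}|\le\sqrt{2\Lambda\ell}\,M^2y+\alpha_u\ell\,\mathbf 1 .$$

(b) Suppose that $|N(e)|\le Dy'$ for $\|e\|_\infty\le\rho$. Then $|e^{(T)}-w^{(T)}|\le My'+\rho^2\mathbf 1$ on $\mathcal E$.

**Noise and curvature in the tails.** The next lemma supplies $y$ and $y'$.

**Lemma 4.5 (Tail estimates).** Suppose that $\rho$ is below a small constant and $\|e\|_\infty\le\rho$. Then $Y_q(\theta_m+e)$ has standard deviation at most $Cd_q^{1-\beta}$. In case (i) it deviates from its mean by at most $Cd_q$ almost surely. In case (ii), $|N_q(e)|\le C\zeta d_q^{1-\beta}$.

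**Jumps of the reward density.** In case (i), $h$ has kinks, and at an extreme quantile $N_q(e)$ need not be of second order. We therefore linearize only in the direction of $w^{(t)}$, which is very small in the tails, and treat the rest of the error by monotonicity.

**Lemma 4.6 (Drift around the noise process).** Assume case (i) and fix a constant $B$. Suppose that $\rho$ is below a small constant, $|w|\le B\rho\,d^{1/2}$ and $0\le b\le2\rho$. Then, for both signs,
$$\pm\{h(w\pm b\mathbf 1)-Gw\}\ge c_3(b-C_3\zeta)\,d .$$
The constants $c_3\in(0,1]$ and $C_3$, and the threshold for $\rho$, may depend on $B$.

### 4.3 Completing the proof of Theorem 3.1

Lemma 4.1 gives the first bound in (2). By Lemma 4.3, the second follows from
$$|e^{(T)}|\le C\mathcal B\,d^{-\beta}.\tag{6}$$
If $\rho$ exceeds a fixed positive constant, then $\rho\le C\rho^2\le C\mathcal B$ and (6) holds on $\mathcal E$. We may thus assume that $\rho$ is small enough for Lemmas 4.5 and 4.6.

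Lemmas 4.3, 4.4(a) and 4.5 give, with probability at least $1-\delta/4$,
$$|w^{(T)}|\le C\mathcal B\,d^{-\beta}.\tag{7}$$
In case (ii), Lemma 4.4(b) with $y'=C\zeta d^{-\beta}$ now proves (6).

Consider case (i). For $\Phi=\Phi_{t+1,k}$, commutation and $G\le D$ give
$$\Phi d=H\Phi G\mathbf 1=HG\Phi\mathbf 1\le HD\Phi\mathbf 1\le Hd .$$
Telescoping gives $\sum_t\alpha_t\Phi_{t+1,k}d\le H\mathbf 1$. By Lemma 4.5, the $t$-th increment of $w_q^{(k)}$ is bounded by $C\alpha_t(\Phi_{t+1,k}d)_q$. The squares of these bounds sum to at most $C\alpha_ud_q$. Azuma's inequality and a union bound yield a constant $B$ such that, with probability at least $1-\delta/4$,
$$|w^{(k)}|\le B\rho\,d^{1/2}\qquad(n\le k\le T).\tag{8}$$

Work on the intersection of $\mathcal E$, (7) and (8). If $C_3\zeta\ge\rho$, then (6) is immediate. Otherwise set
$$b_t=C_3\zeta+\rho\prod_{j=n}^{t-1}(1-c_3\mu\alpha_j)\le2\rho .$$
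The map $e\mapsto e-\alpha_th(e)$ preserves order, because $e\le e'$ implies $h_q(e')-h_q(e)\le C_0(e'_q-e_q)$.

We claim that $e^{(t)}\le w^{(t)}+b_t\mathbf 1$ for $n\le t\le T$. This holds at $t=n$. If it holds at $t$, order preservation and Lemma 4.6 give
$$\begin{aligned}e^{(t+1)}&\le w^{(t+1)}+b_t\mathbf 1-\alpha_t\{h(w^{(t)}+b_t\mathbf 1)-Gw^{(t)}\}\\&\le w^{(t+1)}+\{b_t-c_3\mu\alpha_t(b_t-C_3\zeta)\}\mathbf 1=w^{(t+1)}+b_{t+1}\mathbf 1 .\end{aligned}$$
The same induction gives $e^{(t)}\ge w^{(t)}-b_t\mathbf 1$. By (1), $b_T\le C_3\zeta+\rho/T\le C\zeta$. Together with (7), this proves (6). ∎

## 5 Conclusion

For a known horizon, a common step size suffices for the minimax Wasserstein rates, up to logarithms. The schedule $T^{-t/T}$ removes the factor $\sqrt m$ from the bound of [1] when densities are bounded below, and reduces it to $m^\varepsilon$ when they vanish polynomially.

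Several limitations remain. We keep the Lipschitz assumption and the synchronous sampling of [1], while the analysis of RD-QTD needs only continuous densities and covers Markovian data. That analysis also has no $m/T$ term, and we do not know whether a common step size requires one. Apart from (4), we do not track how the constants depend on the MDP.

## References

[1] Z. Cheng, X. Li, Y. Peng and Z. Zhang. A finite-sample analysis of quantile temporal-difference learning. arXiv:2608.27313, 2026.

[2] Z. Cheng, X. Li, Y. Peng and Z. Zhang. Is quantile temporal-difference learning minimax optimal in Wasserstein distances? arXiv:2612.42101, 2026.

[3] Z. Cheng and Z. Zhang. Near minimax rates for quantile distributional reinforcement learning. arXiv:2610.29595, 2026.

[4] Z. Cheng, Y. Peng and Z. Zhang. Statistical efficiency and inference of quantile distributional reinforcement learning. arXiv:2607.08444, 2026.

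[5] Z. Cheng and Z. Zhang. Online inference for quantile distributional reinforcement learning. arXiv:2608.12973, 2026.

[6] M. G. Bellemare, W. Dabney and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.

[7] W. Dabney, M. Rowland, M. G. Bellemare and R. Munos. Distributional reinforcement learning with quantile regression. AAAI, 2018.

[8] M. Rowland et al. An analysis of quantile temporal-difference learning. *J. Mach. Learn. Res.* 25, 2024.

[9] R. Ge, S. M. Kakade, R. Kidambi and P. Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. NeurIPS, 2019.

[10] X. Li, Z. Zhuang and F. Orabona. A second look at exponential and cosine step sizes: simplicity, adaptivity, and performance. ICML, 2021.

[11] Y. Li, M. Schmidt, R. Babanezhad and S. Vaswani. Towards parameter-free temporal difference learning. arXiv:2603.02577, 2026.

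[12] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.

[13] M. J. Wainwright. Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

[14] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

## Appendix A. Proofs for Sections 3 and 4

Arguments at the lower endpoint apply at the upper endpoint through the reflection $R\mapsto1-R$, $x\mapsto H-x$, $\tau\mapsto1-\tau$. We treat only the lower one.

### A.1 Proof of Lemma 4.1: Localization

If all coordinates lie in $[-H,2H]$, every sampled target lies in $[1-H,2H-1]$. A coordinate outside the latter interval moves toward it, and no move exceeds one. So $[-H,2H]$ is invariant and $\|e^{(t)}\|_\infty\le2H$, as observed in [2].

Condition (1) gives $\alpha_u\ge1/T$. Taking $C_2\ge8H$, we get $\rho\ge8HT^{-1/2}$. We may assume $\rho<2H$, since otherwise $\mathcal E$ is certain.

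Let $g=(1-\gamma)/2$. By Lemma B.1(d), there is $c_1\le\min\{g,1/(5H)\}$, independent of $C_2$, such that
$$|F^m_s(x_q\pm gb)-\tau_i|\ge c_1v_ib\qquad(0\le b\le5H).$$
Define the envelope
$$E_t=\frac\rho2+4H\prod_{j=u}^{t-1}\Big(1-\frac{c_1\alpha_j}{8m}\Big)\le5H .$$
For $t\ge n$, (1) gives $E_t\le\rho/2+4H/T\le\rho$. It suffices to show that the error stays below $E_t$.

Call $q$ *active* at time $t$ if $\|e^{(t)}\|_\infty\le E_t$ and $e_q^{(t)}\ge(1-g)E_t$. Then $e_q^{(t)}-\gamma e_{q'}^{(t)}\ge gE_t$ for every $q'$. Hence $Y=Y_q^{(t+1)}(\theta^{(t)})\in[0,1]$ has conditional mean at least $y=\tau_i+c_1v_iE_t$, and $y(1-y)\le2v_i$. For $0\le\lambda\le c_1E_t/4$, comparison with a Bernoulli variable gives
$$\mathbb E[e^{\lambda(\tau_i-Y)}\mid\mathcal F_t]\le e^{\lambda\tau_i}(1-y+ye^{-\lambda})\le e^{\lambda(\tau_i-y)+\lambda^2y(1-y)}\le e^{-\lambda c_1E_t/(8m)},$$
where $\mathcal F_t$ is the history up to time $t$.

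Take $\lambda=\vartheta\alpha_t$ with $\vartheta=c_1\rho/(8\alpha_u)$. Since $E_t-E_{t+1}\le c_1\alpha_tE_t/(8m)$, the process $\exp\{\vartheta(e_q^{(t)}-E_t)\}$ is a supermartingale while $q$ is active.

Suppose that the envelope is first violated at a time $k\le T$, with $e_q^{(k)}>E_k$. Let $j\ge u$ be minimal such that $e_q^{(t)}\ge(1-g)E_t$ throughout $[j,k]$. Then $j>u$, because $(1-g)E_u>2H$. For $C_2\ge8/g$ we have $\alpha_u\le g\rho/8$, so
$$e_q^{(j)}-E_j\le-gE_{j-1}+\alpha_u+\tfrac{c_1}{8}E_{j-1}\le-g\rho/8 .$$

For fixed $(q,j)$, start the supermartingale at $j$ and stop it when $q$ ceases to be active. The probability that $e_q^{(t)}-E_t$ rises from at most $-g\rho/8$ to above zero is at most
$$e^{-\vartheta g\rho/8}=e^{-c_1gC_2^2\ell/64}\le e^{-\ell}$$
for large $C_2$. Negative violations are symmetric. A union bound gives total probability at most $2|\mathcal S|mTe^{-\ell}=\delta/4$. ∎

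### A.2 Proof of Lemma 4.2: Smoothing

Since $D=GM$, telescoping gives $\sum_tU_t=(I-\Phi_{n,T})M\le M$.

For the other bound, take any $a_1,\dots,a_J\in(0,C_0^{-1}]$ and put
$$V_j=\prod_{l\le j}(I-a_lG)\,D,\qquad Q_{k,j}=\prod_{k<l\le j}(I-a_lD),\qquad t_j=C_0^{-1}+\sum_{l\le j}a_l .$$
Unrolling $V_j=(I-a_jD)V_{j-1}+a_jD\gamma KV_{j-1}$ yields
$$V_j=Q_{0,j}D+\sum_{k=1}^ja_kQ_{k,j}D\,\gamma KV_{k-1}.\tag{9}$$
All these matrices are nonnegative, and $Q_{k,j}D$ is diagonal. The inequality $(1+x)e^{-x}\le1$ gives
$$t_jQ_{0,j}D\le I,\qquad (t_j-t_{k-1})Q_{k,j}D\le I .$$
Telescoping gives $\sum_ka_kQ_{k,j}D\le I$ and $\sum_ka_kV_{k-1}\le M$.

Let $S$ be the entrywise maximum of $t_jV_j$ over $0\le j\le J$. Multiply (9) by $t_j$, and write $t_j=(t_j-t_{k-1})+t_{k-1}$ in the $k$-th summand. The four bounds above give
$$t_jV_j\le I+\gamma KM+\gamma KS=M+\gamma KS .$$
Thus $(I-\gamma K)S\le M$. Multiplying by $M\ge0$ gives $S\le M^2$.

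Applied to the steps $\alpha_{t+1},\dots,\alpha_{T-1}$, this reads $(C_0^{-1}+A_{t+1,T})\Phi_{t+1,T}D\le M^2$. Hence $U_t\le\Lambda M^2$. ∎

### A.3 Proof of Lemma 4.3: Uniform resolvent bounds

Put $x_{s,0}=0$. If $x_{s,i}\le\kappa$, Lemma B.1(c) gives
$$\frac1{2m}\le F_s^m(x_{s,i})-F_s^m(x_{s,i-1})\le Cd_{s,i}(x_{s,i}-x_{s,i-1}).$$
Summing over $i$,
$$\frac1m\sum_{i:\,x_{s,i}\le x}d_{s,i}^{-1}\le Cx\qquad(0\le x\le\kappa).\tag{10}$$
Away from the endpoints, $d_q\ge c$ by Lemma B.1(d). Hence $\|d^{-1}\|_{m,1}\le C$. The first claim follows from Jensen's inequality if $\lambda p\le1$, and from $d^{-1}\le Cm\mathbf 1$ otherwise.

Next, $(Kd^{-1})_q=d_q^{-1}\mathbb E_s[p_{s,a}(X)/d_{q'}]$, and the expectation is always at most $C$. Only atoms with $x_{q'}\le x_q/\gamma$ contribute to it. By (10), it is therefore at most one when $x_q$ lies within a small fixed distance of an endpoint. For all other $q$ we have $d_q\ge c$. So
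$$Kd^{-1}\le d^{-1}+C\mathbf 1,\qquad K^kd^{-1}\le d^{-1}+Ck\mathbf 1 .$$
Summing against $\gamma^k$ gives $Md^{-1}\le Cd^{-1}$. Jensen's inequality for the stochastic matrix $(1-\gamma)M$ extends this to $d^{-\lambda}$.

Finally, $K|z|\le C_0\|z\|_{m,1}d^{-1}$. Since $M=I+\gamma MK$,
$$M|z|\le|z|+C\|z\|_{m,1}d^{-1},$$
which proves the third claim for $p=1$. For finite $p$, use $|Mz|^p\le H^{p-1}M|z|^p$. For $p=\infty$, use $M\mathbf 1=H\mathbf 1$. ∎

### A.4 Proof of Lemma 4.4: Transfer

We use Freedman's inequality [14] in the following form. A sum of martingale differences bounded by $b$, with predictable variation at most $V$, exceeds $\sqrt{2V\ell}+b\ell$ in absolute value with probability at most $2e^{-\ell}$.

The increments of $w_q^{(T)}$ are bounded by $\alpha_u$. By Minkowski's inequality and Lemma 4.2, its predictable variation is at most
$$\sum_t(U_ty)_q^2\le\Lambda(M^2y)_q(My)_q\le\Lambda(M^2y)_q^2.\tag{11}$$
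A union bound over $q$ proves (a).

On $\mathcal E$,
$$e^{(T)}-w^{(T)}=\Phi_{n,T}e^{(n)}-\sum_tU_tD^{-1}N(e^{(t)}).$$
By (1) and (5), the first term has norm at most $\rho/T\le\rho^2$. Lemma 4.2 bounds the sum by $My'$ in absolute value. ∎

### A.5 Proofs of Lemmas 4.5 and 4.6: Tail estimates

**Common preliminaries.** Let $\kappa_0=\gamma\kappa/4$. Call $q$ *central* if $x_q\in[\kappa_0,H-\kappa_0]$, in which case $d_q\ge c$. Call it *lower* if $x_q<\kappa_0$.

Let $r\ge2\rho$ be a fixed multiple of $\rho$, and assume that $\rho$ is small enough that $r\le\kappa_0$. By (1), $r\le Cm^{-\varepsilon/2}$. Apply Lemma B.1(e) with $k\ge\max\{2/\varepsilon,1/\lambda\}$, together with parts (b) and (d). For each fixed $\lambda>0$, we obtain
$$f_s^\pi(x)+f_s^m(x)\le Cd_q\qquad\text{if }|x-x_q|\le r+d_q^\lambda .\tag{12}$$
Exchanging the two points in Lemma B.1(e) gives $d_q\le C\{f_s^m(x_q+z)+1/m\}$ for $|z|\le r$. Integrate this and absorb $|z|/m$ by Lemma B.1(d):
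$$|F_s^m(x_q+z)-\tau_i|\ge cd_q|z|\qquad(|z|\le r).\tag{13}$$
Define the window $I_q=\{y:-r\le x_q-\gamma y\le1+r\}$. Below, $s'$ ranges over the successors of $s$.

**Proof of Lemma 4.5.** Take $r=2\rho$. In case (ii) we always have $|N_q(e)|\le2L\rho^2$. All claims are thus immediate for central $q$.

Let $q$ be lower and put $\omega_q=\max_{s'}\eta_m(s')(I_q)$. An atom outside $I_q$ has $X<-r$, so it contributes neither to $Y_q$ nor to $N_q$. Therefore
$$0\le Y_q(\theta_m+e)\le\omega_q,\qquad\text{and in case (ii)}\quad|N_q(e)|\le2L\rho^2\omega_q .$$
For $0<z\le1/4$ and an atom $y\in I_q$, the point $x_q+r+z-\gamma y$ lies in $[z,1/2]$. Under polynomial vanishing, or in case (i) with $\nu=0$, it follows that
$$f_s^m(x_q+r+z)\ge cz^\nu\omega_q .$$
Choose $z=\frac14(d_q/C_0)^{\varepsilon/\nu}$ in the first situation and $z=d_q/(4C_0)$ in the second. Then (12) gives $\omega_q\le Cd_q^{1-\beta}$, which settles both.

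It remains to treat general case (ii), where $\beta=1/2$. Since $Y_q\in[0,1]$, its variance is at most $v_i+|h_q(e)|$. This is at most $Cd_q$ by (12) and Lemma B.1(d).

The reward densities are nondecreasing on $(-\infty,\kappa]$, so
$$|N_q(e)|\le r\{f_s^m(x_q+r)-f_s^m(x_q-r)\}\le r\{f_s^\pi(x_q+r)-f_s^\pi(x_q-r)+C/m\}.$$
Every nonnegative $C^2$ function on $\mathbb R$ satisfies Glaeser's inequality $f'^2\le2\|f''\|_\infty f$. With (12), this gives
$$|N_q(e)|\le C(\rho^2d_q^{1/2}+\rho/m)\le C\zeta d_q^{1/2}.\qquad∎$$

**Proof of Lemma 4.6.** Take $r=(2+2B\sqrt{C_0})\rho$ and define
$$d_q^+=d_q+\max_{s'}\sup_{y\in I_q}f_{s'}^m(y).$$
We first show that
$$d_q^+\le Cd_q^{2/3},\qquad d_q^+\le Cm\log(2m)\,d_q^2.\tag{14}$$
Both are clear for central $q$. For lower $q$, put $\bar y=(x_q+r)/\gamma\le\kappa/2$. Lemma B.1(b)–(d) gives $d_q^+\le C\{d_q+\max_{s'}f_{s'}^\pi(\bar y)\}$, and $d_q$ itself obeys both bounds. So it suffices to bound $f_{s'}^\pi(\bar y)$.

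Since $p_{s,a}\ge c_0$, the Bellman equation gives $F^\pi_{s'}(y)\le Cf_s^\pi(\gamma y)$ for $y\le\kappa$. With $z=\frac\kappa2(d_q/C_0)^{1/3}$, Lemma B.1(c) and (12) yield
$$zf_{s'}^\pi(\bar y)\le CF_{s'}^\pi(\bar y+z)\le Cf_s^\pi(x_q+r+\gamma z)\le Cd_q .$$
This proves the first bound and also shows that $F_{s'}^\pi(\bar y)\le Cd_q$. Lemma B.2 then gives $\bar yf_{s'}^\pi(\bar y)\le C\log(2m)d_q$. Moreover,
$$\frac1{2m}\le F_s^m(x_q)\le Cx_qd_q\le C\bar yd_q ,$$
so $1/\bar y\le Cmd_q$. The second bound follows.

Now, for $|b|\le2\rho$,
$$h_q(w+b\mathbf 1)-h_q(b\mathbf 1)-(Gw)_q=\mathbb E_s\int_0^{w_q-\gamma w_{q'}}\{p_{s,a}(X+(1-\gamma)b+z)-p_{s,a}(X)\}\,dz.\tag{15}$$
The two arguments of $p_{s,a}$ differ by at most $r$. The integrand is therefore bounded in absolute value by
$$Lr\,\mathbf 1\{0<X<1\}+C_0\mathbf 1\{\operatorname{dist}(X,\{0,1\})\le r\}.$$
This vanishes unless $x_{q'}\in I_q$. In that event $d_{q'}\le d_q^+$, so $|w_q-\gamma w_{q'}|\le2B\rho(d_q^+)^{1/2}$.

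The first indicator has mean at most $d_q/c_0$. For the second, note that $F^m_{s'}$ increases by $1/m$ between consecutive atoms. Every interval $I$ thus satisfies
$$\eta_m(s')(I)\le\int_If_{s'}^m+\frac1m.\tag{16}$$
So the second indicator has mean at most $C(rd_q^++1/m)$. By (14), the absolute value of (15) is at most
$$C\rho(d_q^+)^{1/2}(\rho d_q^++1/m)\le C\zeta d_q .$$
Finally, $h_q(b\mathbf 1)=F_s^m(x_q+(1-\gamma)b)-\tau_i$ has the sign of $b$, and its magnitude is at least $cd_q|b|$ by (13). ∎

### A.6 Proofs of Corollary 3.2 and Theorem 3.3

**Proof of Corollary 3.2.** Summing the geometric series gives
$$\alpha_t=(1-T^{-1/T})A_{t,T}+\frac1T\le\frac{\log T}{T}A_{t,T}+\frac1T.\tag{17}$$
Put $A_*=C_1m\log T\ge1$. At $t=0$, (17) and the burn-in condition give $A_{0,T}\ge(T-1)/\log T\ge2A_*+1$.

Choose the largest $n$ with $A_{n,T}\ge A_*$, and then the largest $u$ with $A_{u,n}\ge A_*$. Both exist, and $A_{u,T}\le2A_*+2$, because the steps are at most one. By (17),
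$$\alpha_u\le Cm\log^2T/T.\tag{18}$$
The burn-in condition now implies (1). For $t\ge n$ we have $A_{t,T}\le C_0^{-1}+A_{t+1,T}$, so (17) also gives
$$\Lambda\le(\log T+C_0)/T.\tag{19}$$
Hence $\mathcal B\le C(\ell^2/\sqrt T+m\ell^3/T)$, and Theorem 3.1 applies. ∎

**Proof of Theorem 3.3.** Keep the same $u$ and $n$, so that $\rho^2\le Cm\ell^3/T$. Let $\|e\|_\infty\le\rho$. In case (i), the extra hypothesis gives $2\rho<\Delta_m$, so no density argument crosses an endpoint. In both cases, therefore, $|N(e)|\le2L\rho^2\mathbf 1$.

The difference $|Y_q(\theta_m+e)-Y_q(\theta_m)|$ is at most
$$\eta_m(s')\{y:|x_q-R-\gamma y|\le2\rho\}.$$
This quantity is at most $C(\rho+1/m)$ by (16), and its mean is at most $4C_0\rho$. Its $L^2$ norm is thus at most $\chi=C(\rho+\sqrt{\rho/m})$.

Since $D^{-1}\xi^\star=(I-\gamma K)G^{-1}\xi^\star$, the standard deviation of $\xi^\star_q$ is at most $d_q\tilde\sigma_q$, where $\tilde\sigma=(I+\gamma K)\sigma\le M\sigma$. Apply Lemma 4.4 with $y=\tilde\sigma+\chi d^{-1}$ and $y'=2L\rho^2d^{-1}$. Lemma 4.3 gives
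$$\|e^{(T)}\|_{m,p}\le C\sqrt{\Lambda\ell}\,\|\sigma\|_{m,p}+Cm\big(\chi\sqrt{\Lambda\ell}+\rho^2\big).$$
By (18) and (19), the last term is bounded by the remainder in (3). Jensen's inequality gives $\|\sigma\|_{m,p}=\sqrt{\pi/2}\,\big\|\mathbb E|Z|\big\|_{m,p}\le\sqrt{\pi/2}\,\mathbb E\|Z\|_{m,p}$. This proves (3).

For (4), put $V_q^\star=\sum_t\operatorname{Var}\{(\alpha_t\Phi_{t+1,T}\xi^\star)_q\}$. By Minkowski's inequality and (11), the predictable variation of $w_q^{(T)}$ is at most
$$\big\{(V_q^\star)^{1/2}+\chi\sqrt\Lambda\,(M^2d^{-1})_q\big\}^2 .$$
This is no larger than the bound used for (3), so we may use it in the same application of Freedman's inequality. The leading term then becomes $\max_q\sqrt{2V_q^\star\ell}$.

We bound $V_q^\star$ in two ways. First, (11) gives $V_q^\star\le4\Lambda H^3\|\sigma\|_\infty^2$. Second, we use the variance–drift matching of [1]. Since $\operatorname{Var}\xi_q^\star\le v_i\le d_q/c_\star$, Cauchy–Schwarz gives
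$$V_q^\star\le c_\star^{-1}\sum_t\alpha_t(\Phi_{t+1,T}\mathbf 1)_q(U_t\mathbf 1)_q .$$
By (5) and $\mu\le C_0$,
$$\alpha_t(\Phi_{t+1,T}\mathbf 1)_q\le\Lambda(C_0^{-1}+A_{t+1,T})e^{-\mu A_{t+1,T}}\le\Lambda/\mu .$$
As $\sum_t(U_t\mathbf 1)_q\le H$ and $\mu\ge c_\star/(4Hm)$, we obtain $V_q^\star\le4\Lambda H^2m/c_\star^2$. Now (19) proves (4). ∎

## Appendix B. Technical Lemmas

### B.1 Return and Bellman-target densities

Part (d) below is a version of [4, Lemma B.1]. We include its proof because Assumption 2 is weaker than the no-boundary assumption.

**Lemma B.1.** Under Assumption 1, the following statements and their reflections hold.

(a) $f_s^\pi$ is smooth on $\mathbb R$, has bounded derivatives of each order, and is positive on $(0,H)$.

(b) $\|f_s^m-f_s^\pi\|_\infty\le C/m$.

(c) For $f\in\{f_s^\pi,f_s^m\}$ and $y\le x\le\kappa$, we have $f(y)\le Cf(x)$.

(d) Assumption 2 holds for all large $m$. Whenever it holds,
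$$d_q\ge cv_i,\qquad|F_s^m(x_q+z)-\tau_i|\ge cv_i\min\{|z|,1\}\quad(z\in\mathbb R).$$
Moreover, $d_q\ge cf_s^\pi(x_q)$, so $d_q$ is bounded below uniformly in $m$ when $x_q$ stays a fixed distance from $0$ and $H$.

(e) For every integer $k\ge1$ and all $x,y\in\mathbb R$,
$$f_s^m(y)\le C_k\{f_s^m(x)+|y-x|^k+1/m\}.$$

*Proof.* Each $p_{s,a}$ has total variation at most $V=2C_0+L$ on $\mathbb R$.

(a) Given the state–action path, the rewards $R_t$ are independent. The density of $\gamma^tR_t$ has a distributional derivative of total mass at most $V\gamma^{-t}$. Place one derivative on each of the factors $t=1,\dots,k$ in the convolution. This bounds the $k$-th derivative of the conditional return density by $C_0\prod_{t=1}^kV\gamma^{-t}$, and averaging over paths preserves the bound.

The return has support $[0,H]$, because any finite number of rewards can be close to any given point of $(0,1)$. The Bellman equation
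$$f_s^\pi(x)=\mathbb E_s\int p_{s,a}(x-\gamma y)f_{s'}^\pi(y)\,dy$$
then gives positivity on $(0,H)$.

(b) Let $\Psi_s$ be the CDF of $\eta_m(s)$ minus $F_s^\pi$. The CDF of $\eta_m(s)$ is within $1/(2m)$ of $F_s^m$, and the two agree outside $[0,H]$. Also,
$$F_s^m(x)-F_s^\pi(x)=\mathbb E_s\int p_{s,a}(z)\,\Psi_{s'}\Big(\frac{x-z}{\gamma}\Big)dz .$$
Taking $L^1$ norms gives $\max_s\|\Psi_s\|_1\le H/(2m)+\gamma\max_s\|\Psi_s\|_1$, so $\|\Psi_s\|_1\le H^2/(2m)$. The same display and $p_{s,a}\le C_0$ then give $\|\Psi_s\|_\infty\le C/m$.

By Koksma's inequality, the integrals of a function of variation $V$ under two laws differ by at most $V$ times the sup distance of their CDFs. Apply this to $y\mapsto p_{s,a}(x-\gamma y)$.

(c) Each $p_{s,a}$ has this property, with constant $C_0/c_0$ in case (i) and $1$ in case (ii). Both $f_s^\pi$ and $f_s^m$ are mixtures of right shifts of these densities.

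(d) For large $m$, (a) and (b) give $f_s^m\ge c$ on $[\kappa,H-\kappa]$. On $[0,\kappa]$, (c) gives $F_s^m(x)\le Cxf_s^m(x)$. With the reflected bound, $f_s^m\ge cF_s^m(1-F_s^m)$ everywhere. Thus $f_s^m\ge cv_i$ wherever $|F_s^m-\tau_i|\le v_i/2$, which proves both displayed bounds.

For each of the finitely many remaining $m$ that satisfy Assumption 2, $f_s^m$ is lower semicontinuous. It therefore exceeds $d_q/2$ near $x_q$, and both bounds hold after decreasing $c$. Finally, $f_s^\pi(x_q)\le d_q+C/m\le Cd_q$.

(e) By (b), it suffices to prove $f(y)\le C_k\{f(x)+|y-x|^k\}$ for $f=f_s^\pi$. This is immediate if $|y-x|\ge\kappa/2$ or $x\in[\kappa/2,H-\kappa/2]$. By reflection and (c), only the case $x<y<\kappa$ remains. With $z=y-x$, the $k$-th finite difference satisfies
$$\Big|\sum_{j=0}^k(-1)^j\binom kjf(y-jz)\Big|\le\|f^{(k)}\|_\infty z^k .$$
For $j\ge1$, (c) gives $f(y-jz)\le Cf(x)$. Isolating the term $j=0$ proves the claim. ∎

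### B.2 A logarithmic bound on the tail growth

**Lemma B.2.** In case (i), for $0\le x\le H$ and $m\ge1$,
$$xf_s^\pi(x)\le C\log(2m)\{F_s^\pi(x)+1/m\}.$$

*Proof.* For $k\ge2$, let $F_k$ and $f_k$ be the CDF and density of $\sum_{t<k}\gamma^tR_t$. Given the path, this sum has a uniformly Lipschitz density, by the proof of Lemma B.1(a). The omitted tail is conditionally independent of it and lies in $[0,\gamma^kH]$. Hence
$$\|f_k-f_s^\pi\|_\infty+\|F_k-F_s^\pi\|_\infty\le C\gamma^k .$$

The function $\log p_{s,a}$ is $(L/c_0)$-Lipschitz on $(0,1)$. So $p_{s,a}(\lambda z)\ge e^{-L(1-\lambda)/c_0}p_{s,a}(z)$ for $\lambda,z\in(0,1)$. Condition on the path and rescale all $k$ rewards by $\lambda$. Averaging over paths gives
$$F_k(\lambda x)\ge\lambda^ke^{-kL(1-\lambda)/c_0}F_k(x).$$
Subtract both sides from $F_k(x)$, divide by $1-\lambda$ and let $\lambda\uparrow1$. This yields $xf_k(x)\le k(1+L/c_0)F_k(x)$. The choice $k=2+\lceil\log m/\log(1/\gamma)\rceil$ completes the proof. ∎
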